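# Additive oracle complexity for smooth convex problems with linear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex function with Lipschitz gradient over a compact convex set $X$, subject to $m$ linear coupling constraints and without constraint qualifications. Colombo and Sagratella proposed a distributable method with one projection on $X$ per iteration. Its limit points are approximate solutions, and no rate is given.

We present a method that also uses one projection per iteration. Given bounds on the problem data, it reaches objective value at most $f^\star+\eta$ and constraint violation at most $\varepsilon$ with $O(\eta^{-1/2})$ gradient evaluations and $O(\eta^{-1/2}+m\log(1/(\eta\varepsilon)))$ projections. The cost of the constraints is thus added to that of an accelerated method, whereas nested cutting-plane schemes multiply the two. For the underlying penalty criterion, at high accuracy and in large dimension, both the number of gradients and the total number of oracle calls are of optimal order among deterministic methods.

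These are oracle bounds. Each iteration also solves exactly an auxiliary problem involving $m$-dimensional integrals, and the absolute constants are large.

**Keywords** Convex optimization · Distributed algorithms · Lagrangian methods · Oracle complexity

## 1 Introduction

When the feasible set of a convex problem is a Cartesian product, a projected gradient step splits among independent processes. A few linear constraints linking the blocks destroy this property. The dual training problem of support vector machines, with its single equality constraint, is the standard example.

Lagrangian methods restore separability by pricing the coupling constraints. Colombo and Sagratella [2] showed that one gradient projection step per iteration suffices to approach an $\varepsilon$-approximate solution, even if no Lagrange multiplier exists. Their guarantee is asymptotic. Moreover, their stepsize decreases with the penalty parameter, so a large penalty slows the method down.

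Faster methods are known. Smoothing and accelerated primal-dual schemes [1,15] need $O(1/\varepsilon)$ iterations. Sliding [10] lowers the number of gradients to $O(\varepsilon^{-1/2})$ but keeps $O(1/\varepsilon)$ projections. Malitsky [13] analyzed a primal-dual method without assuming multipliers, and Sujanani, Ghadimi and Wolkowicz [18] obtained $O(1/\varepsilon)$ bounds for approximate KKT points. The order $1/\varepsilon$ is unimprovable when $m$ may grow with the number of iterations [16].

For small $m$ one can treat the multipliers by cutting planes, as in Xu [20] and, for related problems, [6,19]. These schemes are nested, so the cost of the accelerated method is multiplied by a factor of at least $m\log(1/\varepsilon)$. Two recent works also exploit a small dual block. Fomin and Gasnikov [3] avoid accurate inner solves, assuming strong convexity and treating projections as free. Lezane, Langer and Koolen [11] obtain an accelerated rate for an unconstrained primal variable.

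Here we count the projections and show that the two costs can be added, without strong convexity and without extra logarithmic factors. At the same time, the number of gradient evaluations does not depend on the coupling constraints. To our knowledge, no such bound has appeared for this problem.

The method combines several known ideas:

- Nesterov's acceleration [15], and the reuse of gradients as in sliding [10];
- inner approximation of $X$, as in column generation [5];
- serious and null steps from bundle methods [8];
- annealed log-concave distributions [9], used as a smooth version of the center-of-gravity method [14].

The new ingredient is a model in which every rejected projection decreases the same potential that drives the acceleration. Consequently the acceleration never has to be restarted.

Section 2 states the problem and recalls the result of [2]. Section 3 gives Algorithm 1 and the main result, Theorem 1. Section 4 collects the technical results, and Section 5 proves the theorem. Section 6 describes a distributed implementation and Section 7 concludes. The lower bound is proved in Appendix A.

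## 2 Motivation

We study the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad h(x)\triangleq Ax-b=0,\quad x\in X\triangleq\prod_{\nu=1}^N X_\nu. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex with $\overline L$-Lipschitz gradient, $A\in\mathbb R^{m\times n}$ with $m\ge1$, and $X$ is convex and compact. We assume that (1) is feasible and denote its optimal value by $f^\star$. The extreme values of $f$ on $X$ are $f^{min}$ and $f^{max}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathscr P_X$ for the projection on $X$.

Following [2], a point $x\in X$ is an *$\varepsilon$-approximate solution* if $f(x)\le f^\star$ and $\|h(x)\|\le\varepsilon$. The algorithm of [2] bounds the multipliers by $\widehat\mu$ and the penalty parameter by $\widehat\rho$. By [2, Theorem 1], its limit points solve (1) if the bound $\widehat\rho$ is never reached. Otherwise they are $\varepsilon$-approximate solutions with

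$$\varepsilon=\min\left\{\frac{f^{max}-f^{min}}{\widehat\mu},\sqrt{\frac{f^{max}-f^{min}}{\widehat\rho}}\right\}.$$

In the second case the limit points minimize $f+\widehat\mu\|h\|_1+\frac{\widehat\rho}2\|h\|^2$ over $X$. This penalty can be inexact for all finite parameters.

*Example 1* Let $f(x)=x_1$ and $h(x)=x_2$, and let $X$ be the unit disc centered at $(0,1)$. The only feasible point is the origin. At $(-\sin\tau,1-\cos\tau)$ the penalty function equals $-\tau+O(\tau^2)$, so its minimizers are always infeasible. □

We therefore want a method whose cost grows very slowly with the penalty. We work with

$$\phi(x)\triangleq f(x)+\widehat\mu\|h(x)\|_1=\max_{\mu\in M}\{f(x)+\mu^Th(x)\},\qquad M\triangleq[-\widehat\mu,\widehat\mu]^m.$$

Let $x^\circ$ minimize $\phi$ over $X$, and put $\phi^\circ\triangleq\phi(x^\circ)\le f^\star$.

We count two operations: a *gradient evaluation* returns $f(w)$ and $\nabla f(w)$, and a *projection* returns $\mathscr P_X[w]$. As usual in information-based complexity [14], computations on information already collected are exact and are not counted.

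## 3 A gradient projection method with averaged multipliers

Let $\widehat\mu,\eta>0$. We assume that a point $v^0\in X$, the constant $\overline L$, a positive bound $D\ge\operatorname{diam}X$ and a bound $H\ge\max_X\|h\|_1$ are known. Define

$$K\triangleq\max\{1,\overline LD^2/\eta\},\qquad \Lambda\triangleq\log\big(100(1+\widehat\mu H/\eta)\big),\qquad T\triangleq\sqrt K+m\Lambda.$$

We change units by multiplying $x$ by $\sqrt T/D$, and $f,\widehat\mu,\eta$ by $T/(K\eta)$. The values of $h$ are unchanged. In the algorithm and its analysis we may thus assume that

$$\nabla f\text{ is 1-Lipschitz},\qquad(\operatorname{diam}X)^2\le T,\qquad\eta=T/K. \tag{2}$$

**The model of $f$.** Call $(c,s)\in\mathbb R\times\mathbb R^n$ a *majorant* if $f(u)\le c+\frac12\|u-s\|^2$ for all $u$. Majorants form a convex set, because the condition reads $f(s+d)-\frac12\|d\|^2\le c$ for all $d$. By the descent lemma, a gradient evaluation at $w$ gives the majorant

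$$\operatorname{maj}(w)\triangleq\big(f(w)-\tfrac12\|\nabla f(w)\|^2,\ w-\nabla f(w)\big).$$

**The model of the constraints.** For a polytope $C\subseteq X$, a point $z\in C$, $t\in[0,1)$ and $\beta>0$, let

$$q(s,t,\mu)\triangleq\min\left\{\tfrac12\|u-s\|^2+\mu^Th(u):\ u\in(1-t)C+tz\right\},$$

$$\Psi(s,t;C,z,\beta)\triangleq\frac1\beta\log\left(\frac1{\operatorname{vol}M}\int_Me^{\beta q(s,t,\mu)}\,d\mu\right).$$

The minimizer in $q$ is unique and is denoted by $u=u(\mu)$. The symbol $\mathbb E$ denotes expectation over $\mu\in M$ with density proportional to $e^{\beta q(s,t,\mu)}$.

Every $u(\mu)$ contains a share $t$ of the point $z$. This share can later be moved to a new point of $X$, either for all multipliers at once or only for those that gain from the move.

At iteration $k$ we write

$$\Psi_k(s,t)\triangleq\Psi(s,t;C_k,z^k,\beta_k),\qquad\vartheta_k\triangleq\min\{1,\beta_k^{-1/2}\},\qquad\theta_k\triangleq\vartheta_k/100.$$

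---

**Algorithm 1: Gradient projection method with averaged multipliers**

**Data:** $\gamma=10^{-6}$, $(c_0,s^0)=\operatorname{maj}(v^0)$, $z^0=\mathscr P_X[s^0]$, $C_0=\{z^0\}$, $\beta_0=T/(T+\widehat\mu H)$, $t_0=\theta_0$.

**For** $k=0,1,\dots$, **while** $\beta_k<16K$:

1. If $k=0$ or $\beta_k^{1/4}\ge\beta_{\widehat k}^{1/4}+1/(200K^{1/4})$, start a new *cycle*. That is, set $\widehat k=k$, compute $x^k=\mathbb Eu$ at $(s^k,t_k)$, set $w=(1-\vartheta_k)x^k+\vartheta_kv^k$, and evaluate $f(w)$ and $g=\nabla f(w)$.

2. Let $(c_{k+1},s^{k+1},\tilde t_k)$ minimize
$$\beta_k\big(c+\Psi_k(s,t)\big)+\gamma\log(\theta_k/t)$$
over $t\in(0,\theta_k]$ and $(c,s)$ in the segment joining $(c_k,s^k)$ to $\operatorname{maj}(w)$.

3. With expectations taken at $(s^{k+1},\tilde t_k)$, set $p^k=\mathbb Eu-s^{k+1}$, $\mu^k=\mathbb E\mu$, $\alpha_k=\beta_k\tilde t_k/2$, and
$$z^+=\mathscr P_X\big[z^k-\alpha_k(p^k+A^T\mu^k)\big],\qquad C_{k+1}=\operatorname{conv}(C_k\cup\{z^+\}).$$

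4. *(Null step.)* If
$$\Psi(s^{k+1},\tilde t_k/2;C_{k+1},z^k,\beta_k)\le\Psi_k(s^{k+1},\tilde t_k)-\gamma/\beta_k,$$
set $t_{k+1}=\tilde t_k/2$ and $(z^{k+1},v^{k+1},\beta_{k+1})=(z^k,v^k,\beta_k)$.

5. *(Serious step.)* Otherwise set
$$z^{k+1}=z^+,\quad v^{k+1}=v^k-\alpha_k(g-p^k),\quad\beta_{k+1}=\beta_k+\alpha_k,\quad t_{k+1}=\tilde t_k\theta_{k+1}/\theta_k.$$

**Return** $\bar x=\arg\min_{u\in C_k}\{\frac12\|u-s^k\|^2+\widehat\mu\|h(u)\|_1\}$.

---

The problem in step 2 has a solution, since its objective tends to $+\infty$ as $t\downarrow0$. The vector $p^k$ is the gradient of the current quadratic model of $f$ at $\mathbb Eu$. Step 3 is therefore a single gradient projection step for a model of the Lagrangian.

The following results are stated in the original units, and all implied constants are absolute.

**Theorem 1** *Algorithm 1 terminates and returns $\bar x\in X$ with*

$$f(\bar x)+\widehat\mu\|h(\bar x)\|_1\le\phi^\circ+\eta\le f^\star+\eta.$$

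*It uses at most $2+400\sqrt K$ gradient evaluations and at most $3\cdot10^7\,T$ projections, one per iteration and one at the start. These numbers are, respectively,*

$$O\left(1+\sqrt{\frac{\overline LD^2}\eta}\right)\qquad\text{and}\qquad O\left(\sqrt{\frac{\overline LD^2}\eta}+m\log\Big(2+\frac{\widehat\mu H}\eta\Big)\right).$$

The proof is given in Section 5. We first compare the result with [2, Theorem 1].

**Corollary 1** *Let a bound $\Delta\ge f^\star-f^{min}$ be known, and let $\varepsilon>0$.*

1. *With $\widehat\mu=(\Delta+\eta)/\varepsilon$, the output satisfies $f(\bar x)\le f^\star+\eta$ and $\|h(\bar x)\|\le\varepsilon$. The bound on gradient evaluations is independent of $\varepsilon$, and the number of projections is*
$$O\left(\sqrt{\overline LD^2/\eta}+m\log\Big(2+\frac{(\Delta+\eta)H}{\eta\varepsilon}\Big)\right).$$
2. *As $\eta\to0$, the limit points of these outputs are $\varepsilon$-approximate solutions. If also $\varepsilon\to0$, they solve* (1).
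3. *Suppose that $\varepsilon\le H$ and that a number $\delta$ with $0<\delta\le f^\star-f^{min}$ is known. Then an $\varepsilon$-approximate solution is obtained after*
$$O\left(\sqrt{\frac{\overline LD^2H}{\delta\varepsilon}}+m\log\Big(2+\frac{\Delta H}{\delta\varepsilon}\Big)\right)$$
*gradient evaluations and projections.*

*Proof* Theorem 1 gives $f(\bar x)\le f^\star+\eta$ and $\widehat\mu\|h(\bar x)\|\le f^\star+\eta-f^{min}\le\Delta+\eta$. This proves part 1, and part 2 follows by continuity.

For part 3, put $\lambda=\varepsilon/(2H)$ and $\eta=\lambda\delta$. Compute $\bar x$ as in part 1 with tolerance $\varepsilon/2$. A second run with $h\equiv0$ gives $\tilde x\in X$ with $f(\tilde x)\le f^{min}+\eta$. The point $x=(1-\lambda)\bar x+\lambda\tilde x$ then satisfies $f(x)\le f^\star+\eta-\lambda\delta=f^\star$ and $\|h(x)\|\le\varepsilon/2+\lambda H=\varepsilon$. □

In particular, for a fixed instance and large $k$, a budget of $O(k)$ iterations gives $f(\bar x)-f^\star\le O(1/k^2)$ together with $\|h(\bar x)\|\le e^{-k/m}$. This holds even in Example 1.

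When $m$ is large, part of the constraints can be moved into a quadratic penalty. Let $\sigma_1\ge\dots\ge\sigma_m$ be the square roots of the eigenvalues of $AA^T$, and let $\sigma_{m+1}=0$.

**Corollary 2** *For every $r\in\{1,\dots,m\}$, a point $\bar x\in X$ with $f(\bar x)+\widehat\mu\|h(\bar x)\|\le f^\star+2\eta$ can be computed with*

$$O\left(\sqrt{\frac{\overline LD^2}\eta}+\frac{\widehat\mu\sigma_{r+1}D}\eta+r\log\Big(2+\frac{\sqrt r\,\widehat\mu\sigma_1D}\eta\Big)\right)$$

*gradient evaluations and projections.*

*Proof* In an orthonormal eigenbasis of $AA^T$, write $h=(h',h'')$, where $h'$ has the first $r$ components. Apply Theorem 1 to the constraints $h'$ and the objective $f+\frac{\widehat\mu^2}{2\eta}\|h''\|^2$. The gradient of this objective has Lipschitz constant $\overline L+\widehat\mu^2\sigma_{r+1}^2/\eta$. Since (1) is feasible, $\|h'\|_1\le\sqrt r\sigma_1D$ on $X$. Conclude with $\widehat\mu\|h''\|\le\frac\eta2+\frac{\widehat\mu^2}{2\eta}\|h''\|^2$. □

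The choice $r=1$ already matches the order of the dimension-free iteration bound of [1,15].

Both terms in Theorem 1 are necessary. For the first one this is classical [7,14]. In sufficiently large dimension, every deterministic method using $k$ gradient evaluations has worst-case error at least an absolute constant times $\overline LD^2/(k+1)^2$ over a ball of diameter $D$, even when $h\equiv0$. The second term is covered by the next result.

**Theorem 2** *Let $m,k\ge1$ and $D,H,\widehat\mu>0$. Consider a deterministic method that knows $f$, $A$, $b$ and a point of $X$, accesses $X$ through fewer than $k$ projections, and returns $\bar x\in X$. There is a feasible instance with $n=m+2k+2$, linear $f$, $\operatorname{diam}X\le D$ and $\max_X\|h\|_1\le H$ on which*

$$\phi(\bar x)-f^\star\ge2^{-10\lceil k/m\rceil}\,\widehat\mu H.$$

Suppose now that $\eta$ is below a small absolute multiple of $\min\{\overline LD^2,\widehat\mu H\}$ and that $n$ is unrestricted. Then both the gradient count and the total oracle count of Theorem 1 are optimal among deterministic methods, up to absolute constants.

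## 4 Technical results

We use the normalization (2) and two published results.

- **Prékopa's theorem** [17]. Integrating a log-concave function over some of its variables gives a log-concave function of the remaining ones.
- **One-dimensional estimates** [12, Section 5]. Let $\xi$ have a log-concave density, mean zero and variance $\sigma^2>0$. Then $\mathbb P(\xi\le0)\ge1/e$, the density is at most $1/\sigma$, and $\mathbb P(|\xi|>r\sigma)\le e^{1-r}$ for $r\ge0$.

We begin with the properties of the model. Write $\bar u=\mathbb Eu$ and $G=G(\mu)=u(\mu)-s+A^T\mu$.

**Proposition 1** *The following statements hold.*

(a) *The function $q$ is concave in $\mu$. It does not increase if $C$ is enlarged or $t$ is decreased. The function $\Psi$ is convex and differentiable in $(s,t)$, with*
$$\nabla_s\Psi=s-\bar u,\qquad(1-t)\,\partial_t\Psi=\mathbb E\,G^T(z-u)\ge0.$$

(b) *For all $\tilde s,d\in\mathbb R^n$,*
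$$\Psi(\tilde s,t)\le\Psi(s,t)+\tfrac12\|\tilde s-\bar u\|^2-\tfrac12\|s-\bar u\|^2,\qquad\mathbb Ee^{\beta d^T(u-\bar u)}\le e^{\beta\|d\|^2/2}.$$

(c) *$\Psi\le\mathbb Eq$, and $\log\mathbb Ee^{a(q-\mathbb Eq)}\le ma^2/(2\beta^2)$ for all $a\ge0$.*

(d) *If $\beta\le50K$, then $\max_Mq\le\Psi+2T/\beta$. In this case, replacing $\beta$ by $\beta'\ge\beta$ increases $\Psi$ by at most $2T(1/\beta-1/\beta')$.*

*Proof* (a) The function $q$ is a minimum of affine functions of $\mu$. Since $z\in C$, the set $(1-t)C+tz$ grows with $C$ and shrinks as $t$ increases. The set $\{(t,u):u\in(1-t)C+tz\}$ is convex. Hence $q$ is convex in $(s,t)$, and so is $\Psi$ by Hölder's inequality.

Danskin's theorem, applied with $u=(1-t)x+tz$ and $x\in C$, gives $\nabla_sq=s-u$ and $\partial_tq=G^T(z-u)/(1-t)$. The latter is nonnegative by optimality of $u$, because $z\in(1-t)C+tz$. Now differentiate under the integral.

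(b) The function $q-\frac12\|s\|^2$ is a minimum of affine functions of $(s,\mu)$. By Prékopa's theorem, $\Psi-\frac12\|s\|^2$ is concave in $s$. Its tangent inequality is the first claim.

By convexity, $q(s-d,t,\mu)\ge q(s,t,\mu)+d^T(u-s)$. Therefore
$$\mathbb Ee^{\beta d^T(u-s)}\le e^{\beta(\Psi(s-d,t)-\Psi(s,t))}\le e^{\beta d^T(\bar u-s)+\beta\|d\|^2/2}.$$

(c) Since $\mathbb Ee^{\beta(\Psi-q)}=1$, Jensen's inequality gives $\Psi\le\mathbb Eq$.

The second claim is known [4], and we recall the argument. The function $(\beta,y)\mapsto\beta q(s,t,y/\beta)$ is concave on the convex cone $\{\beta>0,\ y\in\beta M\}$. By Prékopa's theorem, $m\log\beta+\log\int_Me^{\beta q}d\mu$ is concave in $\beta$. Its tangent inequality gives
$$\log\mathbb Ee^{aq}\le a\mathbb Eq+m\big(a/\beta-\log(1+a/\beta)\big)\le a\mathbb Eq+ma^2/(2\beta^2).$$

(d) The oscillation of $q$ on $M$ is at most $2\widehat\mu H$. Let $\mu^\circ$ maximize $q$, and let $\lambda=e^{-\Lambda}$. By concavity,
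$$q\ge\max q-2\lambda\widehat\mu H\ge\max q-\eta/50\quad\text{on }(1-\lambda)\mu^\circ+\lambda M.$$
This set has relative volume $\lambda^m$. Hence $\beta\Psi\ge\beta\max q-\beta\eta/50-m\Lambda\ge\beta\max q-2T$. The last claim follows from
$$\beta'\Psi(\,\cdot\,;\beta')\le\beta\Psi(\,\cdot\,;\beta)+(\beta'-\beta)\max q.\qquad\square$$

The next proposition is the reason for the test in step 4. If moving the share selectively gains little, then moving it for all multipliers loses even less.

**Proposition 2** *Let $\xi$ be zero, or have mean zero and a log-concave density. Let $\varrho\ge0$, and let $\chi$ satisfy $\mathbb Ee^{\lambda\chi}\le e^{\lambda^2\varrho/2}$ for all real $\lambda$. No independence is assumed. Put $Y=\xi+\chi-4000\varrho$. If $\mathbb Ee^{\min\{Y,0\}/2}>e^{-\gamma}$, then*
$$\mathbb Ee^{\lambda Y}\le e^{\gamma/3}\qquad\text{for all }\lambda\in[0,3].$$

*Proof* Let $\sigma^2$ be the variance of $\xi$. The one-dimensional estimates give $\mathbb P(\xi\le-\sigma/6)\ge1/e-1/6>1/5$. Chernoff's bound gives $\mathbb P(\chi>3\sqrt\varrho)\le e^{-9/2}<1/30$. So, with probability at least $1/6$,
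$$Y\le-\delta,\qquad\text{where }\delta\triangleq\sigma/6-3\sqrt\varrho+4000\varrho.$$
If $\delta\ge15\gamma$, then $\mathbb Ee^{\min\{Y,0\}/2}\le1-(1-e^{-7.5\gamma})/6\le1-\gamma$, contrary to the hypothesis. Thus $\sigma<90\gamma+18\sqrt\varrho-24000\varrho$, which implies
$$\sigma<0.004,\qquad\sigma^2\le16200\gamma^2+648\varrho.$$

The tail estimate gives $\mathbb E|\xi|^i\le e\,i!\,\sigma^i$. Consequently
$$\mathbb Ee^{6\xi}\le1+18\sigma^2+\frac{e(6\sigma)^3}{1-6\sigma}\le e^{36\sigma^2}.$$
By the Cauchy–Schwarz inequality,
$$\log\mathbb Ee^{3Y}\le18\sigma^2+9\varrho-12000\varrho\le291600\gamma^2\le\gamma/3.$$
Jensen's inequality covers $\lambda<3$. □

We now turn to the iterates. Define

$$V_j=c_j+\Psi_j(s^j,t_j),\qquad U_j=V_j+\frac\gamma{\beta_j}\log\frac{\theta_j}{t_j},\qquad\Phi_j=\beta_j(U_j-\phi^\circ).$$

Let $\widetilde V_j$ and $\widetilde U_j$ be the first two expressions with $(c_j,s^j,t_j)$ replaced by $(c_{j+1},s^{j+1},\tilde t_j)$. Step 2 gives $\widetilde U_j\le U_j$. With the expectations and the point $z^+$ of step 3, put

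$$\bar G_j=p^j+A^T\mu^j=\mathbb EG,\qquad\Xi_j=c_{j+1}+\mathbb Eq-\phi^\circ,$$
$$B_j=\mathbb E\,G^T(z^j-u),\qquad\omega_j=2\alpha_j\bar G_j^T(z^j-z^+).$$

Optimality in $t$ in step 2 and Proposition 1(a) give

$$\tilde t_j\,\partial_t\Psi_j(s^{j+1},\tilde t_j)\le\frac\gamma{\beta_j},\qquad B_j\ge0,\qquad\alpha_jB_j=\frac\gamma2(1-\tilde t_j)\ \text{ if }\tilde t_j<\theta_j. \tag{3}$$

Finally, define

$$d_j=\begin{cases}\Phi_j-\Phi_{j+1}&\text{at a null step},\\ \Phi_j-\Phi_{j+1}+\alpha_j\Xi_j+m\tilde t_j^{\,2}+\gamma/6&\text{at a serious step}.\end{cases}$$

**Proposition 3** *At a null step $d_j\ge0.3\gamma$, and at a serious step $d_j\ge\frac34\omega_j\ge0$. In both cases*

$$d_j\ge\beta_j\max\{U_j-\widetilde U_j,\ U_j-U_{j+1}\}. \tag{4}$$

*Proof* At a null step, $\beta_j(\widetilde U_j-U_{j+1})\ge\gamma(1-\log2)\ge0.3\gamma$. Both claims follow.

Consider a serious step. Drop the index $j$, and write $t=\tilde t_j$, $s=s^{j+1}$, $\beta^+=\beta_{j+1}$ and $y=z^+-z$. Define
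$$\xi=\beta t(\mu-\mathbb E\mu)^TAy,\qquad\chi=\beta t(u-\bar u)^Ty,\qquad\varrho=\beta t^2\|y\|^2.$$
By Proposition 1(a),(b) and Prékopa's theorem, $\xi$ and $\chi$ are as in Proposition 2. The projection inequality gives $\omega\ge2\|y\|^2$. Since $\beta t^2\le10^{-4}$, it follows that $\omega\ge20000\varrho$. Hence
$$R\triangleq\beta t\,G^Ty+\varrho/2=\xi+\chi-\omega+\varrho/2\le Y-\tfrac34\omega. \tag{5}$$

Both $u$ and $u+ty/2$ belong to $(1-t/2)C_{j+1}+(t/2)z$. So the function $q$ used in the test of step 4 is at most
$$q+\min\{0,R\}/(2\beta)\le q+\min\{0,Y\}/(2\beta).$$
The test failed, so $\mathbb Ee^{\min\{Y,0\}/2}>e^{-\gamma}$ and Proposition 2 applies.

Next, $u+ty\in(1-t)C_{j+1}+tz^+$ and $t_{j+1}\le t$. The function $q$ of the new state is therefore at most $q+R/\beta$. We use (5), the Cauchy–Schwarz inequality, Proposition 1(c) with $a=2\alpha=\beta t$, and Proposition 2 with $\lambda=2\beta^+/\beta\le3$. This gives
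$$\begin{aligned}\beta^+\Psi_{j+1}(s,t_{j+1})-\beta\Psi_j(s,t)&\le\log\mathbb Ee^{\alpha q+(\beta^+/\beta)Y}-\tfrac34\omega\\&\le\alpha\mathbb Eq+mt^2+\gamma/6-\tfrac34\omega.\end{aligned}$$
Step 5 preserves the ratio $\theta/t$. Thus $\tilde d\triangleq d_j-\beta(U_j-\widetilde U_j)\ge\frac34\omega$, and in particular $d_j\ge\frac34\omega$.

To obtain (4), rewrite $\tilde d$ as
$$\tilde d=\beta^+(\widetilde U_j-U_{j+1})+\alpha\big(\mathbb Eq-\Psi_j(s,t)\big)-\frac{\gamma t}2\log\frac\theta t+mt^2+\frac\gamma6.$$
We have $\mathbb Eq\ge\Psi_j(s,t)$ and $t\log(\theta/t)\le\theta\le1/100$. So $\tilde d\ge\beta^+(\widetilde U_j-U_{j+1})$. Together with $\tilde d\ge0$, this proves (4). □

The following inequality contains the acceleration. It remains valid while a gradient is being reused.

**Proposition 4** *Let iteration $j$ belong to the cycle started at iteration $k$. Then*

$$\Xi_j+B_j\le(g-p^j)^T(v^k-x^\circ)-\frac{\|g-p^j\|^2}{2\vartheta_k}+\bar G_j^T(z^j-x^\circ)+\frac{1-\vartheta_k}{\vartheta_k}\,\Gamma_j, \tag{6}$$

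*where $\Gamma_j\triangleq V_k-\widetilde V_j+\gamma/\beta_j+2T(1/\beta_k-1/\beta_j)$.*

*Proof* Write $(c,s,t,p)=(c_{j+1},s^{j+1},\tilde t_j,p^j)$, so that $\nabla_s\Psi_j(s,t)=-p$. Define the affine function
$$\ell(x)=\Psi_j(s,t)-p^T(x-s)+\tfrac12\|p\|^2.$$
Optimality along the segment in step 2 gives $c-p^Ts\le f(w)-\frac12\|g\|^2-p^T(w-g)$. Equivalently,
$$\widetilde V_j+\tfrac12\|g-p\|^2\le f(w)+\ell(w). \tag{7}$$

Put $\tilde s=x^k-p$. Convexity of $\Psi_j$ and (3) give
$$\Psi_j(\tilde s,0)\ge\ell(x^k)+\tfrac12\|p\|^2-\gamma/\beta_j.$$
On the other hand, $(1-t_k)C_k+t_kz^k\subseteq C_j$. By Proposition 1(d) and (b),
$$\Psi_j(\tilde s,0)-2T\Big(\frac1{\beta_k}-\frac1{\beta_j}\Big)\le\Psi_k(\tilde s,t_k)\le\Psi_k(s^k,t_k)+\tfrac12\|p\|^2-\tfrac12\|s^k-x^k\|^2.$$
Since $f(x^k)\le c_k+\frac12\|x^k-s^k\|^2$, we obtain
$$f(x^k)+\ell(x^k)\le\widetilde V_j+\Gamma_j. \tag{8}$$

The affine function $x\mapsto f(w)+g^T(x-w)+\ell(x)$ lies below $f+\ell$ and has gradient $g-p$. Evaluate it at $w=(1-\vartheta_k)x^k+\vartheta_kv^k$ and use (7) and (8):
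$$\widetilde V_j+\tfrac12\|g-p\|^2\le(1-\vartheta_k)(\widetilde V_j+\Gamma_j)+\vartheta_k\big[f(x^\circ)+\ell(x^\circ)+(g-p)^T(v^k-x^\circ)\big].$$
After division by $\vartheta_k$, this reads
$$c+p^T(x^\circ-s)-\tfrac12\|p\|^2-f(x^\circ)\le(g-p)^T(v^k-x^\circ)-\frac{\|g-p\|^2}{2\vartheta_k}+\frac{1-\vartheta_k}{\vartheta_k}\Gamma_j. \tag{9}$$

For every $\mu$ we have the identity
$$G^T(u-x^\circ)=q+\tfrac12\|u-s\|^2+(u-s)^T(s-x^\circ)-\mu^Th(x^\circ).$$
Take expectations, add $B_j$, and use $\mathbb E\|u-s\|^2\ge\|p\|^2$. This yields
$$B_j+\mathbb Eq+\tfrac12\|p\|^2+p^T(s-x^\circ)-\widehat\mu\|h(x^\circ)\|_1\le\bar G_j^T(z^j-x^\circ).$$
Adding this inequality to (9) proves (6). □

It remains to estimate the parameter sequences. Call a serious step *full* if $\tilde t_j=\theta_j$. The symbol $\sum'$ denotes a sum over serious steps, and $k(j)$ is the first iteration of the cycle containing $j$.

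**Proposition 5** *In every finite initial portion of the run:*

(a) *$\sum'\alpha_j\le1/(20\vartheta_k)$ within the cycle started at $k$;*

(b) *$\displaystyle\sum\nolimits'\alpha_j\frac{1-\vartheta_{k(j)}}{\vartheta_{k(j)}}\Big(\frac1{\beta_{k(j)}}-\frac1{\beta_j}\Big)\le\frac16$;*

(c) *$\sum'\tilde t_j^{\,2}\le\Lambda$;*

(d) *there are at most $1604\,T$ full steps and at most $1+400\sqrt K$ cycles.*

*Proof* Put $\bar\beta=16K$, and note that $\beta_{j+1}\le1.005\beta_j$ always. In the cycle started at $k$, let $\kappa=\max\{1,\beta_k\}=\vartheta_k^{-2}$. Every iteration $j$ of this cycle satisfies $\beta_j^{1/4}-\beta_k^{1/4}<\bar\beta^{-1/4}/100\le0.005$. Hence
$$\beta_j-\beta_k\le0.041\sqrt\kappa\,(\kappa/\bar\beta)^{1/4},\qquad\alpha_j\le\sqrt{\beta_j}/200\le0.006\sqrt\kappa. \tag{10}$$

(a) Apply (10) at the last serious step of the cycle, and use $\kappa\le\bar\beta$.

(b) The terms with $\beta_{k(j)}\le1$ vanish. By (10), each other term is at most $0.041\,\bar\beta^{-1/4}\alpha_j\beta_j^{-3/4}$. Moreover,
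$$\sum\nolimits'\alpha_j\beta_j^{-3/4}\le1.005^{3/4}\int_0^{1.005\bar\beta}\beta^{-3/4}d\beta=4.02\,\bar\beta^{1/4}.$$

(c) We have $\tilde t_j^{\,2}\le\vartheta_j\alpha_j/(50\beta_j)$ and $1/\beta_0\le1+\widehat\mu H/\eta$. Therefore
$$\sum\nolimits'\tilde t_j^{\,2}\le\int_{\beta_0}^\infty\min\{1,\beta^{-1/2}\}\frac{d\beta}\beta=\log(1/\beta_0)+2\le\Lambda.$$

(d) A full step with $\beta_j<1$ multiplies $\beta_j$ by $1.005$, so there are at most $201\Lambda$ such steps. A full step with $\beta_j\ge1$ increases $\sqrt{\beta_j}$ by at least $1/401$, so there are at most $1604\sqrt K$ of these. Between the starts of consecutive cycles, $\beta^{1/4}$ grows by at least $1/(200K^{1/4})$, and it is below $2K^{1/4}$ at every start. □

## 5 Proof of Theorem 1

*Proof* Consider the first $J$ iterations, for any $J$ such that they are executed. Multiply (6) by $\alpha_j$ and sum over the serious steps. We bound the resulting terms separately.

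*The terms with $v$.* In the cycle started at $k$, the vector $v$ moves from $v^k$ to $v^+=v^k-\sum'\alpha_j(g-p^j)$. By the Cauchy–Schwarz inequality and Proposition 5(a),
$$\|v^+-v^k\|^2\le\vartheta_k^{-1}\sum\nolimits'\alpha_j\|g-p^j\|^2.$$
So the first two terms on the right of (6) contribute at most $\frac12\|v^k-x^\circ\|^2-\frac12\|v^+-x^\circ\|^2$ in this cycle. By (2), their total over all cycles is at most $T/2$.

*The terms with $z$.* At a serious step, the projection inequality gives
$$\alpha_j\bar G_j^T(z^j-x^\circ)\le\tfrac12\|z^j-x^\circ\|^2-\tfrac12\|z^{j+1}-x^\circ\|^2+\tfrac12\omega_j.$$
Null steps do not move $z$. These terms therefore contribute at most $T/2+\frac12\sum'\omega_j$.

*The terms with $\Gamma$.* They vanish in cycles with $\beta_k\le1$, so let $\beta_k>1$. We have $V_k\le U_k$, and (4) gives $U_k-\widetilde U_j\le\beta_k^{-1}\sum_{i=k}^jd_i$. Thus
$$\Gamma_j\le\frac1{\beta_k}\sum_{i=k}^jd_i+\frac\gamma{\beta_j}\Big(1+\log\frac{\theta_j}{\tilde t_j}\Big)+2T\Big(\frac1{\beta_k}-\frac1{\beta_j}\Big).$$
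Multiply by $\alpha_j(1-\vartheta_k)/\vartheta_k$ and sum. The three parts are bounded as follows.

- The first contributes at most $\frac1{20}\sum_{i<J}d_i$, by Proposition 5(a), $d_i\ge0$ and $\vartheta_k^2\beta_k=1$.
- The second contributes at most $\gamma/200$ per serious step, since $t(1+\log(\theta_j/t))\le\theta_j\le\vartheta_k/100$ for $t\in(0,\theta_j]$.
- The third contributes at most $T/3$, by Proposition 5(b).

Altogether,
$$\sum\nolimits'\alpha_j\Xi_j\le\frac43T+\frac1{20}\sum_{j<J}d_j+\sum\nolimits'\Big(\frac{\omega_j}2+\frac\gamma{200}-\alpha_jB_j\Big). \tag{11}$$

*The potential.* Since $z^0=\mathscr P_X[s^0]$ and $(c_0,s^0)=\operatorname{maj}(v^0)$,
$$V_0\le c_0+\tfrac12\|x^\circ-s^0\|^2+\widehat\mu H\le f(x^\circ)+T/2+\widehat\mu H.$$
Hence $\Phi_0\le T$. By the definition of $d_j$,
$$\Phi_J=\Phi_0-\sum_{j<J}d_j+\sum\nolimits'\big(\alpha_j\Xi_j+m\tilde t_j^{\,2}+\gamma/6\big).$$
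Inserting (11) and Proposition 5(c), we get
$$\Phi_J\le\frac{10}3T-\frac{19}{20}\sum_{j<J}d_j+\sum\nolimits'\Big(\frac{\omega_j}2+\frac\gamma5-\alpha_jB_j\Big).$$

By Proposition 3 and (3), a full step contributes at most $\gamma/5$ to the right-hand side. Every other step, null or serious, contributes at most $-\gamma/4$. Let $J'$ be the number of these other steps. Proposition 5(d) then gives
$$\Phi_J+\frac\gamma4J'\le4T. \tag{12}$$

*Conclusion.* Let $\bar x^J$ be the point given by the output formula in state $J$. We use the majorant property, the minimax theorem on $C_J\times M$, and Proposition 1(a),(d):
$$\phi(\bar x^J)\le c_J+\max_{\mu\in M}q(s^J,0,\mu)\le c_J+\max_{\mu\in M}q(s^J,t_J,\mu)\le U_J+2T/\beta_J.$$
With (12), this yields
$$\beta_J\big(\phi(\bar x^J)-\phi^\circ\big)+\frac\gamma4J'\le6T.$$
Both terms on the left are nonnegative. Therefore $J\le24T/\gamma+1604T$, and the algorithm stops within the stated number of projections. At termination $\beta_J\ge16K$, so
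$$\phi(\bar x)-\phi^\circ\le\frac{6T}{16K}\le\eta.$$
There is one gradient evaluation at the start and one per cycle. Proposition 5(d) gives the gradient count. □

## 6 A distributed version of Algorithm 1

Call $v^0$, the evaluated gradients and the projected points the *stored vectors*. Each of $s^k$, $x^k$, $v^k$, $p^k$, $z^k$ and $w$ is a linear combination of them. The function $q$ is the value of a quadratic program over a simplex. Its data are the inner products of the stored vectors and the residuals $h$ of the projected points.

A coordinator that holds these numbers and the values $f(w)$ can therefore carry out all computations on the model in terms of coefficients. It never handles a vector of length $n$. Process $\nu$ keeps $X_\nu$, its columns $A_{*(\nu)}$ and its blocks of the stored vectors. Iteration $k$ runs as follows.

(i) If a cycle starts, the processes form their blocks of $w$ and evaluate $f(w)$ and $\nabla f(w)$. They report the new partial inner products.

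(ii) The coordinator performs step 2 and broadcasts $\alpha_k$, $\mu^k$ and the coefficients of $p^k$.

(iii) Process $\nu$ computes
$$z^+_{(\nu)}=\mathscr P_{X_\nu}\big[z^k_{(\nu)}-\alpha_k\big(p^k_{(\nu)}+A_{*(\nu)}^T\mu^k\big)\big].$$
It returns $A_{*(\nu)}z^+_{(\nu)}$ and the new partial inner products.

(iv) The coordinator performs the test in step 4 and announces the type of step.

Apart from gradient evaluations, each process exchanges $O(m+k)$ numbers at iteration $k$. If $f$ is quadratic and the columns of its Hessian are partitioned as in [2], a gradient evaluation requires an exchange of vectors of length $n$. In [2] this exchange occurs at every iteration. Here it occurs $O(\sqrt K)$ times in total, however small the required constraint violation is.

## 7 Conclusions and directions for future research

For smooth convex problems over a compact set, $m$ linear coupling constraints cost an additive $O(m\log(2+\widehat\mu H/\eta))$ projections. They do not change the order of the number of gradient evaluations, and no constraint qualification is needed.

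The result concerns oracle calls and communication rounds. We make no claim about running time: the model is handled exactly, the memory grows with the iterations, and the constants have not been optimized. It would be useful to replace the integrals by sampling or by a volumetric barrier, to bound the number of stored points, and to extend Theorem 2 to randomized methods.

## A Proof of Theorem 2

We adapt the nested-cube construction of Nemirovski and Yudin [14] and then lift it so that it resists exact projections. Notation introduced in this appendix is local.

*Step 1: a game in $\mathbb R^{m+1}$.* We answer $k$ successive directions $y$ with vectors $a_1,\dots,a_k$, in phases of $m$ answers. Phase $l=0,1,\dots$ has a basis $d_0,\dots,d_m$, which is the standard basis for $l=0$. In a given phase, write $y_j=y^Td_j$ and $|y|_l=\max_{0\le j\le m}|y_j|$.

At the $i$th direction, choose an index $j\ge1$ that maximizes $|y_j|$ among those not yet used in this phase. Mark it as used, and choose $\epsilon_j\in\{\pm1\}$ with $\epsilon_jy_j=|y_j|$. Let $\tilde a_i$ maximize $y^Ta$ over
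$$\mathcal A_i=\{-d_0\}\cup\{\pm d_j-4d_0:1\le j\le m\}\cup\{\epsilon_jd_j+d_0:j\text{ used}\},$$
and let $W_i$ be the maximum. The answer is $a_i=(1-\frac i{2k})\tilde a_i$. The basis of the next phase is
$$d_0'=2^{-10}d_0,\qquad d_j'=2^{-10}(6\epsilon_jd_j+15d_0).$$
Also put $a_0=(-1,0,\dots,0)$ and $a_{k+1}=0$. The recursion gives
$$\|a_i\|_1\le5,\qquad2^{-12}|y|_l\le|y|_{l+1}\le21\cdot2^{-10}|y|_l.$$

For the $i$th direction we have $W_i\ge|y_0|$ and $|y_j|\le W_i+4y_0$. Hence $|y|_l\le5W_i$.

Every later vector $\tilde a_{i'}$ satisfies $y^T\tilde a_{i'}\le W_i$. Within the same phase this follows from the choice of the index. In a later phase it follows from $y^T\tilde a_{i'}\le5|y|_{l+1}\le\frac{525}{1024}W_i$. Therefore, with $c_0=2^{-12k}/(10k\sqrt{m+1})$,
$$y^T(a_{i'}-a_i)\le-\frac{W_i}{2k}\le-c_0\|y\|\qquad(i<i'\le k+1). \tag{13}$$

Complete the last phase $\bar l=\lceil k/m\rceil-1$ with arbitrary signs. Choose $y^*$ with first standard coordinate $1$ and orthogonal to the vectors $d_1,\dots,d_m$ of phase $\bar l+1$. By backward induction, in every phase $l\le\bar l$ we have $y_0^*=2^{-10l}$ and $\epsilon_jy_j^*\in[-3y_0^*,-2y_0^*]$. Consequently
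$$\|y^*\|_\infty\le3,\qquad(y^*)^Ta_i\le-2^{-10\bar l}/2\quad(0\le i\le k). \tag{14}$$

*Step 2: the projections.* By rescaling $x$ we may assume $D=1+\sqrt{k+1}$. Put $\tau=c_0/100$, and write points of $\mathbb R^{m+1}\times\mathbb R^{2k+1}$ as $x=(\tau a,\zeta)$ with $a=(a^{(0)},\dots,a^{(m)})$. Fix in advance
$$f(x)=-\frac{\widehat\mu H}{15}a^{(0)},\qquad h(x)=\frac H5\big(a^{(1)},\dots,a^{(m)}\big).$$
The set will be
$$X=\operatorname{conv}\{P_0,\dots,P_{k+1}\},\qquad P_i=(\tau a_i,\ e_1+\dots+e_i),$$
where the $e_i$ are orthonormal. The starting point is $P_0=(\tau a_0,0)$. The bounds $D$ and $H$ hold. The point $P_{k+1}$ is feasible, so $f^\star\le0$.

Treat the output of the method as one more query, and repeat it if necessary so that there are $k$ queries. At the $i$th query $r$, proceed as follows.

1. Let $x$ be the projection of $r$ on $\operatorname{conv}\{P_0,\dots,P_{i-1}\}$, and let $y$ be the first block of $r-x$.
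2. Obtain $a_i$ from Step 1 with this direction $y$.
3. Choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the second blocks of all queries so far, including $r$.
4. Answer with the projection $x'$ of $r$ on $\operatorname{conv}\{P_0,\dots,P_i\}$.

At the end, choose $e_{k+1}$ by the same rule.

We verify that $x'=\mathscr P_X[r]$. Write $x'=(1-\lambda)x''+\lambda P_i$ with $x''\in\operatorname{conv}\{P_0,\dots,P_{i-1}\}$. The component along $e_i$ shows that $\lambda\le\|x'-x\|$. The projection inequalities for $x'$ and for $x$ give
$$\|x'-x\|^2\le(r-x)^T(x'-x)\le\lambda(r-x)^T(P_i-P_{i-1})=\lambda\tau\,y^T(a_i-a_{i-1}).$$
Hence $\|x'-x\|\le10\tau\|y\|$. Let $y'$ be the first block of $r-x'$, so that $\|y'-y\|\le10\tau\|y\|$. For $i'>i$, (13) yields
$$(r-x')^T(P_{i'}-x')\le(r-x')^T(P_{i'}-P_i)=\tau\,(y')^T(a_{i'}-a_i)\le\tau(100\tau-c_0)\|y\|=0.$$
Thus all answers are exact projections on $X$.

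*Step 3: the error.* The output $\bar x=(\tau a,\zeta)$ lies in $X$, so it equals its own projection. It therefore belongs to $\operatorname{conv}\{P_0,\dots,P_k\}$. By (14),
$$\phi(\bar x)=\frac{\widehat\mu H}{15}\Big(-a^{(0)}+3\sum_{j=1}^m|a^{(j)}|\Big)\ge-\frac{\widehat\mu H}{15}(y^*)^Ta\ge\frac{2^{-10\bar l}}{30}\widehat\mu H\ge2^{-10\lceil k/m\rceil}\widehat\mu H.$$
Since $f^\star\le0$, the theorem follows. □
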